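# Uniqueness properties at generic centres of functionals with uniformly continuous derivative

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $X\ne\{0\}$ is a real Hilbert space and $J:X\to\mathbf R$ is of class $C^1$. We write $S(x_0,r)$ and $B(x_0,r)$ for the sphere and the closed ball of centre $x_0$ and radius $r$.

We study two problems: to maximize $J$ on $S(x_0,r)$, and to find the points of $J^{-1}(c)$ nearest to $x_0$. Such a problem is *well-posed* if it has a unique solution and every optimizing sequence converges strongly to it. Uniqueness in the first problem is what yields continuous branches of eigenvectors in the theory of Schechter and Tintarev [10].

Ricceri [7] assumed that $J$ is sequentially weakly upper semicontinuous, that $J'$ has Lipschitz constant $L$, and that $J'(x_0)\neq0$. He proved that the two problems are uniquely solvable for
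$$0<r<\beta_0=\operatorname{dist}(x_0,M),\qquad J(x_0)<c<\alpha_0=\inf_MJ,$$
where $M$ is the set of global minima of $\frac12\|\cdot-x_0\|^2-\frac1LJ$. In [8] he obtained well-posedness on small spheres when $J'$ is locally Lipschitzian. In [9] he gave the method an abstract form, which requires a family of Lagrangians with unique global minima.

If all non-critical centres are to be covered, neither the thresholds nor the Lipschitz condition can be dropped. Take $X=\mathbf R^2$ and $x_0=0$. For $J(x)=x_1+\frac12(x_2^2-x_1^2)$ one has $\beta_0=\frac12$, and every larger circle carries two maxima. For $J(x)=x_1+|x_2|^{3/2}$, uniqueness fails on every circle.

Our purpose is to show that such failures are confined to a negligible set of centres. We assume only that $J'$ is uniformly continuous on bounded sets, with no weak semicontinuity or compactness. For each centre outside a set of the first category, we prove that *every* sphere carries at most two non-critical maxima. If $\|J'\|$ is also bounded away from zero on bounded sets, each problem has one or two solutions for every $r>0$ and every $c\in\,]J(x_0),\sup J[$, and is well-posed with countably many exceptions. When $X=\mathbf R^d$ and $J'$ is $\alpha$-Hölder on bounded sets, the excluded centres have Hausdorff dimension at most $d-\frac{\alpha}{1+\alpha}$, and this is sharp. We make no claim about a centre prescribed in advance.

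For a single closed set, the generic existence and uniqueness of nearest points is due to Stechkin [11], and the set where uniqueness fails was studied by Zajíček [12]. These results handle countably many levels at a time, while here one exceptional set serves for all levels and radii. The bound "two solutions in a one-parameter family" has an analogue, in a compact setting, in the work of Bernard and Contreras [2] on minimizing measures.

Section 2 contains the general result (Theorem 1) and the examples on its sharpness. In Section 3 we apply it to a Dirichlet problem whose subcritical nonlinearity is merely continuous (Theorem 2).

## 2. The main result

Let $K$ be the set of all $c\in\mathbf R$ for which there is a bounded sequence $\{y_n\}$ with $J(y_n)\to c$ and $J'(y_n)\to0$. Under the Palais–Smale condition, $K$ is the set of critical values of $J$.

**THEOREM 1.** – *Let $X$ be a real Hilbert space and let $J:X\to\mathbf R$ be a $C^1$ functional whose derivative is uniformly continuous on bounded sets.*

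*Then there is a set $E\subset X$ of the first category with the following properties. For each $x_0\in X\setminus E$, the function*
$$\gamma(r)=\sup_{S(x_0,r)}J$$
*has one-sided derivatives $\gamma'_-(r)\le\gamma'_+(r)$ at every $r>0$, which agree outside a countable set, and:*

*(i) the problem of finding the points of $J^{-1}(c)$ nearest to $x_0$ is well-posed for almost every $c\in\,]J(x_0),\sup J[$; it has one or two solutions for every $c\in\,]J(x_0),\sup J[\,\setminus K$, and is well-posed for all but countably many such $c$;*

*(ii) for every $r>0$, the relation*
$$J'(y)=\sigma\,\frac{y-x_0}{r}$$
*is a bijection between the global maxima $y$ of $J_{|S(x_0,r)}$ with $J'(y)\ne0$ and the non-zero elements $\sigma$ of $\{\gamma'_-(r),\gamma'_+(r)\}$; the maximization problem is well-posed whenever $\gamma'(r)$ exists and is not zero; if $\gamma(r)\notin K$, neither $\gamma'_-(r)$ nor $\gamma'_+(r)$ is zero;*

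*(iii) if $\gamma'_+(r)\neq0$, then $J_{|S(x_0,\rho)}$ has global maxima for all $\rho>r$ close to $r$, and as $\rho\to r^+$ they converge strongly to the maximum associated with $\gamma'_+(r)$; the same holds on the left.*

*Moreover:*

*(iv) if $X$ is separable and $J'$ maps bounded sets into relatively compact sets, then $E$ is null for every non-degenerate Gaussian measure on $X$;*

*(v) if $X=\mathbf R^d$ and $J'$ is $\alpha$-Hölder on bounded sets, with $0<\alpha\le1$, then $E$ has Hausdorff dimension at most $d-\frac{\alpha}{1+\alpha}$.*

In particular, the theorem applies to every $C^1$ function on $\mathbf R^d$, and $E$ is then Lebesgue null.

Our main tool is the Hilbert space case of the Borwein–Preiss principle ([3], Theorem 2.6).

**THEOREM A.** – *Let $g:X\to\,]-\infty,+\infty]$ be lower semicontinuous and bounded below, let $\epsilon,\delta>0$, and let $g(a)<\inf g+\epsilon$. Then, for some $w\in X$, the functional $g+\epsilon\delta^{-2}\|\cdot-w\|^2$ has a global minimum lying in $B(a,\delta)$.*

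Put $\Delta_hH(x)=H(x+h)+H(x-h)-2H(x)$. Suppose that $H$ is Lipschitzian on $B(a,2\delta)$ with constant $A>0$. Apply Theorem A with $\epsilon=3A\delta$ to the functional equal to $-H$ on that ball and to $+\infty$ elsewhere. We obtain $x\in B(a,\delta)$ such that
$$\Delta_hH(x)\le \frac{6A}{\delta}\|h\|^2\qquad\text{for }\|h\|\le\delta.\tag{1}$$

We need some terminology. Let $\Sigma=S(0,1)$ and
$$V(x,r)=\sup_{u\in\Sigma}J(x+ru)\qquad(x\in X,\ r>0).$$
A sequence $\{u_n\}$ in $\Sigma$ is an *$(x,r,\sigma)$-sequence* if
$$J(x+ru_n)\to V(x,r)\quad\text{and}\quad\langle J'(x+ru_n),u_n\rangle\to\sigma .$$
Let $\Lambda(x,r)$ be the set of all $\sigma$ for which such a sequence exists.

We call $(x,r,\sigma)$ a *tie* if one can write $\sigma=\lambda\sigma'+(1-\lambda)\sigma''$, with $\lambda\in[0,1]$, and find an $(x,r,\sigma)$-sequence $\{u_n\}$, an $(x,r,\sigma')$-sequence $\{u'_n\}$ and an $(x,r,\sigma'')$-sequence $\{u''_n\}$ such that
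$$\liminf_{n\to\infty}\|\sigma u_n-\lambda\sigma'u'_n-(1-\lambda)\sigma''u''_n\|>0 .$$
For $k\in\mathbf N$, let $T_k$ be the set of ties with $r\in[\frac1k,k]$ for which this lower limit can be made at least $\frac1k$. Let $E_k$ be the projection of $T_k$ on $X$. The set in Theorem 1 will be $E=\bigcup_kE_k$.

We first work under the following normalization.

**(N)** *$J$ is bounded, $\|J'\|\le1$, and $\|J'(x)-J'(y)\|\le\omega(\|x-y\|)$ on $X$, where $\omega$ is continuous, concave and increasing, with $\omega(0)=0$.*

We then put $\theta(t)=t\omega(t)$, so that $|J(z)-J(y)-\langle J'(y),z-y\rangle|\le\theta(\|z-y\|)$.

The first proposition collects elementary facts. The link between one-sided derivatives and multipliers goes back to [10].

**PROPOSITION 1.** – *Assume (N).*

*(a) For every $(x,r,\sigma)$-sequence one has $J'(x+ru_n)-\sigma u_n\to0$, and*
$$J(z+\rho u_n)\ge V(x,r)+\sigma\big(\langle u_n,z-x\rangle+\rho-r\big)-\theta(\|z-x\|+|\rho-r|)-o(1)\tag{2}$$
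*as $n\to\infty$, uniformly for bounded $(z,\rho)$.*

*(b) The sets $\Lambda(x,r)$ are non-empty subsets of $[-1,1]$. The graph of $\Lambda$ and the sets $T_k$, $E_k$ are closed.*

*(c) If $\sigma\in\Lambda(x,r)$ and $\sigma'\in\Lambda(x',r')$, then*
$$(\sigma'-\sigma)(r'-r)\ge-2\|x'-x\|-2\theta(\|x'-x\|+|r'-r|).\tag{3}$$

*(d) The function $\gamma=V(x,\cdot)$ satisfies $\gamma'_-(r)=\min\Lambda(x,r)$ and $\gamma'_+(r)=\max\Lambda(x,r)$. As $\rho\to r^\pm$, all elements of $\Lambda(x,\rho)$ tend to $\gamma'_\pm(r)$.*

PROOF. Let $w_n$ be the component of $J'(x+ru_n)$ orthogonal to $u_n$. If $w_n\ne0$, evaluate $J$ at $x+r(u_n\cos t+\|w_n\|^{-1}w_n\sin t)$, with $0<t<1$. This gives
$$V(x,r)\ge J(x+ru_n)+r\|w_n\|\sin t-r(1-\cos t)-\theta(rt).$$
Letting $n\to\infty$ and then $t\to0$, we get $w_n\to0$. The first assertion of (a) follows, and (2) is obtained by expanding $J$ at $x+ru_n$.

The first assertion of (b) is clear. Let $(x_i,r_i,\sigma_i)\to(x,r,\sigma)$, with $r>0$, and let $\{u^i_n\}_n$ be an $(x_i,r_i,\sigma_i)$-sequence. By the uniform continuity of $V$, $J$ and $J'$, the sequence $\{u^i_{n_i}\}_i$ is an $(x,r,\sigma)$-sequence whenever $n_i$ grows fast enough. So $\Lambda$ has closed graph. The same argument applies to $T_k$, after passing to a subsequence along which $\lambda,\sigma',\sigma''$ converge. The set $E_k$ is closed because $(r,\sigma)$ ranges in a compact set.

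To get (3), add the inequalities given by (2) at $(x,r)$ and at $(x',r')$.

Finally, let $\sigma_+=\max\Lambda(x,r)$ and $\sigma_\rho\in\Lambda(x,\rho)$, with $\rho>r$. By (b) and (c), $\sigma_\rho\to\sigma_+$ as $\rho\to r^+$. By (2),
$$\sigma_+-\omega(\rho-r)\le\frac{\gamma(\rho)-\gamma(r)}{\rho-r}\le\sigma_\rho+\omega(\rho-r).$$
This proves (d) on the right. The left side is symmetric. △

The next proposition concerns convex functions. What matters in it is that $\eta$ does not depend on the functions. Related finite-dimensional results, on segments in convex surfaces, are in [4] and [6]. Recall that $(p,q)$ is an *$\eta$-subgradient* of $F$ at $(h_0,\tau_0)$ if
$$F(h,\tau)\ge F(h_0,\tau_0)-\eta+\langle p,h-h_0\rangle+q(\tau-\tau_0)\qquad\text{for all }(h,\tau).$$

**PROPOSITION 2.** – *Given $\epsilon,R>0$ and $N\in\mathbf N$, there is $\eta>0$ with the following property. Let $F_1,\dots,F_N:X\times\mathbf R\to\mathbf R$ be convex, with*
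$$|F_j(h,\tau)-F_j(h',\tau')|\le\|h-h'\|+|\tau-\tau'|.$$
*Then there is $h_0\in B(0,1)$ such that, for every $j$ and every $\tau\in[-R,R]$, any two $\eta$-subgradients $(p,q)$, $(p',q')$ of $F_j$ at $(h_0,\tau)$ with $|q-q'|\le\eta$ satisfy $\|p-p'\|\le\epsilon$.*

PROOF. Consider the partial Moreau envelopes
$$M_j(h,t)=\inf_{\xi\in\mathbf R}\Big(F_j(h,t+\xi)+\frac{\xi^2}2\Big).$$
They are convex and satisfy the same Lipschitz inequality as $F_j$. Also, $M_j(h,t)-t^2/2$ is concave in $t$, being an infimum of affine functions of $t$. Apply (1), with $a=0$ and $\delta=1$, to
$$H(h)=\sum_{j=1}^N\int_{-R-2}^{R+2}M_j(h,t)\,dt .$$
We get $h_0\in B(0,1)$ such that $\Delta_zH(h_0)\le C\|z\|^2$ for $\|z\|\le1$, where $C=12N(R+2)$.

Fix $j$ and $z$ with $\|z\|\le\frac12$, and put
$$D(t)=M_j(h_0+z,t)+M_j(h_0-z,t)-2M_j(h_0,t).$$
Then $0\le D\le1$, and $D(t)+t^2$ is convex. Hence $D(t+\xi)+D(t-\xi)\ge2D(t)-2\xi^2$. Integrating over $0\le\xi\le\sqrt{D(t)}$, we obtain, for $|t|\le R+1$,
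$$\tfrac43D(t)^{3/2}\le\int_{-R-2}^{R+2}D\le \Delta_zH(h_0)\le C\|z\|^2.$$

Let $(p,q)$ be an $\eta$-subgradient of $F_j$ at $(h_0,\tau)$, with $|\tau|\le R$. Then $|q|\le1$. Put $t=\tau+q$. Since $q(q+\xi)+\xi^2/2\ge q^2/2$ for all $\xi$, we have
$$M_j(h_0+z,t)\ge F_j(h_0,\tau)+\frac{q^2}2-\eta+\langle p,z\rangle\ge M_j(h_0,t)-\eta+\langle p,z\rangle .$$
Add the corresponding inequality for $(p',q')$ and $-z$, and use $|q-q'|\le\eta$. The result is
$$\langle p-p',z\rangle\le D(t)+4\eta\le C^{2/3}\|z\|^{4/3}+4\eta .$$
So $\|p-p'\|\le C^{2/3}\zeta^{1/3}+4\eta/\zeta$ for every $\zeta\in\,]0,\frac12]$. It suffices to choose first $\zeta$ and then $\eta$ small. △

When $J'$ is not Lipschitzian, $V$ need not become convex after adding a quadratic term. We therefore work at two scales. First we use the convexity hidden in squared distances, an observation of Asplund [1], to find a centre with ties at only finitely many radii. Then we magnify near those radii, where $V$ is asymptotically convex.

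**PROPOSITION 3.** – *Under (N), each $E_k$ has empty interior.*

PROOF. Suppose that $B(a,2\delta)\subset E_k$. Put $\epsilon=\frac1{4k}$. Reducing $\delta$, we may assume that
$$\omega(9\delta)+\frac{8\delta}{\epsilon}<\frac\epsilon2.\tag{4}$$

*Step 1: choice of a centre.* Let $b$ run through a finite $\delta$-net of $[\frac1k,k]$, and put $I_b=[b-4\delta,b+4\delta]\subset\,]0,+\infty[$. For $\kappa=\pm1$, let $Y_{\kappa,b}$ be the set of all $y\in X$ such that, for every $x\in B(a,\delta)$, one has $\|y-x\|\in I_b$ and the function
$$\rho\mapsto\kappa J\Big(x+\rho\frac{y-x}{\|y-x\|}\Big)$$
is strictly increasing on $I_b$. Put
$$\varphi_{\kappa,b}(x,t)=\sup\{-\kappa\|x-y\|^2:\ y\in Y_{\kappa,b},\ J(y)\ge t\},$$
with the value $0$ if there is no such $y$.

The functions $\varphi_{\kappa,b}(\cdot,t)+\|\cdot\|^2$ are convex. On $B(a,2\delta)$ they are bounded and Lipschitzian, uniformly in $t$. Also, $\varphi_{\kappa,b}(x,\cdot)$ is measurable, since it is monotone on the interval where admissible points $y$ exist. Apply (1) to
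$$x\mapsto\sum_{\kappa,b}\int_{-T}^{T}\big(\varphi_{\kappa,b}(x,t)+\|x\|^2\big)\,dt,\qquad T=1+\sup|J| .$$
All the integrands have non-negative second differences. So there are $\bar x\in B(a,\delta)$ and $C>0$ such that
$$\int_I\Delta_h\varphi_{\kappa,b}(\bar x,t)\,dt\le C\|h\|^2\tag{5}$$
for all $\kappa,b$, all intervals $I\subset[-T,T]$ and all $\|h\|\le\delta$. Here $\Delta_h$ acts on the first variable. From now on, $\gamma=V(\bar x,\cdot)$.

*Step 2: if $(\bar x,r,\sigma)\in T_k$, then $\gamma'_-(r)<\sigma<\gamma'_+(r)$.*

Suppose, on the contrary, that $\sigma$ is the maximum or the minimum of $\Lambda(\bar x,r)$. In the definition of a tie, those of $\sigma',\sigma''$ that have positive weight must then equal $\sigma$. Passing to subsequences, we find two $(\bar x,r,\sigma)$-sequences $\{u_n\}$, $\{v_n\}$ with $|\sigma|\,\|u_n-v_n\|\ge\frac1{2k}$. Thus $|\sigma|$, $\|u_n-v_n\|$ and $r$ are all at least $\epsilon$. Let $\kappa$ be the sign of $\sigma$, choose $b$ with $|b-r|\le\delta$, and drop the indices $\kappa,b$ from $Y$ and $\varphi$.

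We make two observations. The first is that, for all large $n$,
$$\bar x+\rho u_n\in Y\quad\text{and}\quad\bar x+\rho v_n\in Y\qquad\text{whenever }|\rho-r|\le\delta.\tag{6}$$
Indeed, let $y=\bar x+\rho u_n$, $x\in B(a,\delta)$ and $e=(y-x)/\|y-x\|$. Then $\|y-x\|\in I_b$ and $\|e-u_n\|\le4\delta/\rho\le8\delta/\epsilon$. Every point $z\in x+I_be$ is within $9\delta$ of $\bar x+ru_n$. By (4), $\kappa\langle J'(z),e\rangle>0$ as soon as $\kappa\langle J'(\bar x+ru_n),u_n\rangle\ge\epsilon/2$. The same applies to $v_n$.

The second observation is that
$$\rho\in I_b,\quad y\in Y,\quad J(y)\ge\gamma(\rho)\quad\Longrightarrow\quad-\kappa\|\bar x-y\|^2\le-\kappa\rho^2.\tag{7}$$
Otherwise, moving $y$ along its ray from $\bar x$ to the sphere $S(\bar x,\rho)$ would strictly increase $J$, and so give a value larger than $\gamma(\rho)$.

Fix $P>1$, and let $s>0$ be small. Let $\tau$ range over $[s,Ps]$ if $\sigma=\gamma'_+(r)$, and over $[-Ps,-s]$ otherwise. Put
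$$t=\gamma(r)+\sigma\tau,\qquad \rho_1=r+\tau-\frac{\kappa\epsilon s}8,\qquad\rho_2=r+\tau+\frac{\kappa\epsilon s}8 .$$
Since $\rho_1-r$ has the sign of $\tau$, we have $\gamma(\rho_1)=t-|\sigma|\epsilon s/8+o(s)$, uniformly in $\tau$. By (2),
$$J(\bar x+\rho_2u_n)\ge t+\frac{|\sigma|\epsilon s}8-\theta((P+1)s)-o(1)\qquad(n\to\infty),$$
and likewise for $v_n$. So, for each small $s$, we can fix $n$ such that (6) holds and, with $u=u_n$ and $v=v_n$,
$$\gamma(\rho_1)\le t\le\min\{J(\bar x+\rho_2u),J(\bar x+\rho_2v)\}\qquad\text{for all }\tau .$$

Take $h=\kappa s(u-v)/\|u-v\|$. By (6) and (7),
$$\begin{aligned}\Delta_h\varphi(\bar x,t)&\ge-\kappa\|h-\rho_2u\|^2-\kappa\|h+\rho_2v\|^2+2\kappa\rho_1^2\\&=2\rho_2s\|u-v\|-(r+\tau)\epsilon s-2\kappa s^2\ \ge\ r\epsilon s-O(s^2).\end{aligned}$$
For small $s$, this is at least $\epsilon^2s/2$. Now $t$ ranges over a subinterval of $[-T,T]$ of length at least $\epsilon(P-1)s$. Hence (5) gives $\epsilon^3(P-1)\le2C$, which is false for large $P$.

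*Step 3: the set $Z$ of all $r$ such that $(\bar x,r,\sigma)\in T_k$ for some $\sigma$ is finite.*

Otherwise, $Z$ accumulates at some $r$, say from the right. By Proposition 1(b),(d), we get $(\bar x,r,\gamma'_+(r))\in T_k$, against Step 2.

Since $\bar x\in E_k$, we can write $Z=\{r_1,\dots,r_N\}$ with $N\ge1$. By Step 2 and compactness, there is $R\ge1$ such that
$$\gamma'_-(r_j)+\frac2R<\sigma<\gamma'_+(r_j)-\frac2R\qquad\text{whenever }(\bar x,r_j,\sigma)\in T_k.\tag{8}$$

*Step 4: magnification.* For $0<s<\delta$, $j\le N$ and $u\in\Sigma$, consider the affine function
$$\ell^s_{j,u}(h,\tau)=\frac{J(\bar x+r_ju)-\gamma(r_j)}s+\langle J'(\bar x+r_ju),h+\tau u\rangle,$$
and put $F^s_j=\sup_{u\in\Sigma}\ell^s_{j,u}$. For $\|h\|\le1$ and $|\tau|\le R$, we have
$$\Big|\frac{J(\bar x+sh+(r_j+s\tau)u)-\gamma(r_j)}s-\ell^s_{j,u}(h,\tau)\Big|\le e_s,\tag{9}$$
where $e_s=(1+R)\,\omega((1+R)s)\to0$ as $s\to0$.

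Apply Proposition 2 to $F^s_1,\dots,F^s_N$, with our $\epsilon$ and $R$. It provides $\eta>0$, independent of $s$, and points $h_s\in B(0,1)$. The point $x_s=\bar x+sh_s$ lies in $E_k$, so there is a tie $(x_s,\rho_s,\sigma_s)\in T_k$. Along a sequence $s\to0$, these ties converge to some $(\bar x,r_j,\sigma)\in T_k$.

If $\rho_s>r_j+Rs$ infinitely often, then (3) gives, for those $s$,
$$\sigma_s-\gamma'_+(r_j)\ge-\frac2R-4\omega(2(\rho_s-r_j)).$$
In the limit this contradicts (8). The case $\rho_s<r_j-Rs$ is excluded in the same way. So, eventually, $\rho_s=r_j+s\tau_s$ with $|\tau_s|\le R$.

Take the three sequences that define the tie $(x_s,\rho_s,\sigma_s)$. Let $u$ be the $n$-th term of any one of them, and let $\tilde\sigma$ be the corresponding element of $\Lambda(x_s,\rho_s)$. For large $n$,
$$J(x_s+\rho_su)\ge V(x_s,\rho_s)-se_s,\qquad\|J'(\bar x+r_ju)-\tilde\sigma u\|\le2e_s .$$
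By (9), $\ell^s_{j,u}(h_s,\tau_s)\ge F^s_j(h_s,\tau_s)-3e_s$. Hence the gradient of $\ell^s_{j,u}$ is a $3e_s$-subgradient of $F^s_j$ at $(h_s,\tau_s)$. Its two components are within $2e_s$ of $\tilde\sigma u$ and $\tilde\sigma$, respectively.

Let $(p,q)$ be the gradient coming from the first sequence. Let $(p',q')$ be the convex combination of the other two, with the weights $\lambda$ and $1-\lambda$ of the tie. Both are $3e_s$-subgradients and, for large $n$,
$$|q-q'|\le4e_s,\qquad\|p-p'\|\ge\frac1k-5e_s .$$
For small $s$, we have $4e_s\le\eta$ and $\frac1k-5e_s>\epsilon$. This contradicts the choice of $h_s$. △

The last proposition is a Sard-type estimate. Separating subgradients by rational numbers is a classical device (see [12]). For the exponent when $\alpha=1$, compare [5].

**PROPOSITION 4.** – *Assume (N), and let $X$ be separable. Let $Q$ be the set of all $x\in X$ for which there are $r>0$, $\sigma\in[-1,1]$ and two distinct vectors $p\in B(0,1)$ satisfying*
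$$V(z,\rho)\ge V(x,r)+\langle p,z-x\rangle+\sigma(\rho-r)-\theta(\|z-x\|+|\rho-r|)\tag{10}$$
*for all $z\in X$ and $\rho>0$.*

*Then $Q$ is null for every non-degenerate Gaussian measure. If $X=\mathbf R^d$ and $\omega(t)=Ct^\alpha$, then $Q$ has Hausdorff dimension at most $d-\frac\alpha{1+\alpha}$.*

PROOF. Fix an orthonormal basis of $X$. If a Gaussian measure is given, choose the basis so that the coordinates are independent.

Take a basis vector $e$, rationals $-1\le a<b\le1$, an integer $k\ge1$, and a compact interval $I$ with rational endpoints such that $36\,\omega(|I|)\le b-a$. Let $W$ be the set of all $x$ with $\langle x,e\rangle\in I$ for which (10) holds, for some $r\in[\frac1k,k]$ and $\sigma\in[-1,1]$, with two vectors $p,p'\in B(0,1)$ satisfying
$$\langle p,e\rangle\le a,\qquad\langle p',e\rangle\ge b .$$
By weak compactness, $W$ is closed. The countably many sets $W$ cover $Q$, so it suffices to estimate one of them.

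Let $0<\delta\le1$ and $s=\theta(\delta)$. Consider $x_1,x_2\in W$, with data $r_i,\sigma_i,p_i,p_i'$. Assume that the component of $x_2-x_1$ orthogonal to $e$ has norm at most $s$, and that
$$\xi:=\langle x_2-x_1,e\rangle\ge\frac{42s}{b-a}.$$
Use (10) at $x_1$ with $p_1'$ and at $x_2$ with $p_2$, and add. We get
$$(b-a)\xi\le(\sigma_2-\sigma_1)(r_2-r_1)+2s+2\theta(2\xi+|r_2-r_1|).$$
By the concavity of $\omega$, the last term is at most $18\theta(\xi)+18\theta(|r_2-r_1|)$. Also, $18\theta(\xi)\le(b-a)\xi/2$. Therefore
$$19s\le(\sigma_2-\sigma_1)(r_2-r_1)+18\theta(|r_2-r_1|).$$

This inequality is symmetric in the two indices and forces $r_1\ne r_2$. Say $\rho=r_2-r_1>0$. If $\rho\le\delta$, it gives $\sigma_2-\sigma_1\ge\omega(\delta)$. If $\rho>\delta$, it gives $\sigma_2-\sigma_1\ge-18\omega(\rho)\ge-18\omega(\delta)\rho/\delta$. In both cases, the values of
$$\frac{\sigma}{\omega(\delta)}+\frac{19r}\delta$$
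at the two points differ by at least $1$. Since $\omega(\delta)\ge\delta\omega(1)$, this quantity ranges in an interval of length $O(1/\delta)$.

Consider now any tube parallel to $e$ whose cross-section has diameter at most $s$. By the above, the $e$-coordinates of the points of $W$ in the tube are covered by $O(1/\delta)$ intervals of length $O(s)$, with constants depending only on $W$.

In particular, $W$ meets each line parallel to $e$ in a set of measure $O(\omega(\delta))$ for all $\delta$, hence in a null set. Fubini's theorem gives the first assertion. In the Hölder case, $s=C\delta^{1+\alpha}$. So each bounded part of $W$ is covered by $O(s^{-(d-1)-1/(1+\alpha)})$ sets of diameter $O(s)$, which gives the second assertion. △

*Proof of Theorem 1.* Let $E$ be the set of the centres of all ties of $J$.

Note that $J$ and $J'$ are bounded on bounded sets. Take a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty[$. For suitable constants $c_m>0$, the functionals
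$$J_m(x)=c_m\,\chi(\|x\|^2/m^2)\,J(x)\qquad(m\in\mathbf N)$$
satisfy (N), with $\omega(t)=C_mt^\alpha$ in the case of (v). If $\|x\|+r<m$, the maximization problems for $J$ and $J_m$ near $(x,r)$ differ only by the factor $c_m$.

Hence each point of $E$ is the centre of a tie of some $J_m$. By Propositions 1(b) and 3, $E$ is of the first category. For the same reason, Proposition 1(d) and the first assertion of Proposition 1(a) hold for $J$. In particular, $\gamma'_\pm$ exist everywhere. As for any real function, they can then differ only on a countable set.

Assume the hypothesis of (iv) or of (v), and consider a tie $(x,r,\sigma)$ of $J$. By Proposition 1(a), the sequences $\sigma u_n$ and $\lambda\sigma'u'_n+(1-\lambda)\sigma''u''_n$ are relatively compact. Along a subsequence they converge to two distinct vectors. Passing to the limit in (2), we see that $x$ belongs to the set $Q$ associated with $J_m$, for $m>\|x\|+r$. So (iv) and (v) follow from Proposition 4.

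Now fix $x_0\notin E$ and $r>0$. Write $\Lambda=\Lambda(x_0,r)$ and $\sigma_\pm=\gamma'_\pm(r)$.

Let $\sigma\in\Lambda\setminus\{0\}$. Every $(x_0,r,\sigma)$-sequence is Cauchy, since otherwise two of its subsequences would form a tie with $\lambda=1$. By interlacing, all such sequences have the same limit $u(\sigma)$. The point $y=x_0+ru(\sigma)$ is a global maximum on the sphere, and $J'(y)=\sigma u(\sigma)$. Conversely, by considering constant sequences, we see that every non-critical global maximum arises in this way, from a unique $\sigma$.

We claim that $\Lambda=\{\sigma_-,\sigma_+\}$. Put $p(\sigma)=\sigma u(\sigma)$ and $p(0)=0$, so that $\|p(\sigma)\|=|\sigma|$. Suppose that $\sigma_-<\sigma_+$ and that $\sigma=\lambda\sigma_-+(1-\lambda)\sigma_+\in\Lambda$ for some $\lambda\in\,]0,1[$. As there is no tie,
$$p(\sigma)=\lambda p(\sigma_-)+(1-\lambda)p(\sigma_+).$$
Taking squared norms gives $\langle p(\sigma_-),p(\sigma_+)\rangle=\sigma_-\sigma_+$. Consequently,
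$$u=\frac{p(\sigma_+)-p(\sigma_-)}{\sigma_+-\sigma_-}$$
is a unit vector and $\langle p(\sigma_\pm),u\rangle=\sigma_\pm$. Hence $p(\sigma_\pm)=\sigma_\pm u$ and $p(\sigma)=\sigma u$. At least two of the distinct numbers $\sigma_-,\sigma,\sigma_+$ are non-zero, and both must equal $\langle J'(x_0+ru),u\rangle$. This contradiction proves the claim, and with it the bijection in (ii).

If $\gamma'(r)$ exists and is not zero, every maximizing sequence corresponds to an $(x_0,r,\gamma'(r))$-sequence, and so converges. If $0\in\Lambda$, then $\gamma(r)\in K$ by Proposition 1(a). This completes (ii).

Next, let $\sigma_+\ne0$. By Proposition 1(d), $0\notin\Lambda(x_0,\rho)$ for $\rho>r$ close to $r$, so maxima exist for such $\rho$. If $x_0+\rho_nu_n$ are maxima and $\rho_n\to r^+$, then $\{u_n\}$ is an $(x_0,r,\sigma_+)$-sequence, and so it tends to $u(\sigma_+)$. The left side is symmetric, and (iii) follows.

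Finally, let $J(x_0)<c<\sup J$ and $r=\operatorname{dist}(x_0,J^{-1}(c))\in\,]0,+\infty[$. By connectedness, $J<c$ in the open ball of centre $x_0$ and radius $r$, so $\gamma(r)\le c$. Let $\{z_n\}$ be a sequence in $J^{-1}(c)$ with $\|z_n-x_0\|\to r$, and let $y_n$ be the radial projection of $z_n$ on $S(x_0,r)$. Then $\|y_n-z_n\|\to0$ and $J(y_n)\to c$. Thus $\gamma(r)=c$, and $\{y_n\}$ is a maximizing sequence.

So the two problems have the same solutions, and the nearest point problem is well-posed whenever the spherical one is. By (ii), this can fail only if $\gamma$ is not differentiable at $r$ or $\gamma'(r)=0$. The first case accounts for countably many values $c=\gamma(r)$. The second accounts for a subset of $K$, which is null because $\gamma$ is locally Lipschitzian. If $c\notin K$, all the maxima are non-critical, and by (ii) there are one or two of them. This proves (i). △

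**REMARK 1.** – Exceptional radii cannot be avoided. Let $m:\mathbf R\to\mathbf R$ vanish outside $[2,3]$ and have Lipschitz constant at most $\frac12$. Define $j:\mathbf R\to\mathbf R$ by
$$j(t)=\frac{1+t^2}2\quad(|t|\le1),\qquad j(m(r)\pm r)=r\quad(r\ge1),$$
and put $J(x)=j(x_1)$ on $\mathbf R^d$. If $m$ is $C^1$, or has $\alpha$-Hölder derivative, the same is true of $J$, and $K=\{\frac12\}$.

The function $j$ first decreases and then increases. So, whenever $x_1=m(r)$ with $r\in[2,3]$, both points $x\pm re_1$ are global maxima of $J$ on $S(x,r)$, and both are nearest to $x$ in $J^{-1}(r)$. If $m\not\equiv0$, there is therefore a non-empty open set of centres, each of which has a sphere with two maxima.

**REMARK 2.** – The bound in (v) is sharp for every $d$ and every $\alpha\in\,]0,1]$. By Remark 1, it suffices to find $m$, with $\alpha$-Hölder derivative, whose set $A$ of values taken uncountably often on $[2,3]$ has dimension at least $\frac1{1+\alpha}$. Indeed, (i) and (ii) then fail at every point of $A\times\mathbf R^{d-1}$.

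Put $l_0=1$ and $l_k=l_{k-1}/(4k+3)$. The interval of level $0$ is $[2,3]$. Split each interval of level $k-1$ into $4k+3$ equal parts, and take the $2k+2$ odd-numbered parts as the intervals of level $k$. On these, let $m_k$ take in order the constant values
$$0,\ 1,\ \dots,\ k,\ k,\ \dots,\ 1,\ 0,$$
multiplied by $l_k^{1+\alpha}$. On the even-numbered parts, interpolate by rescaled copies of a fixed smooth step that is flat at its ends. Put $m_k=0$ elsewhere.

The derivatives $m_k'$ are $O(l_k^\alpha)$, have a common $\alpha$-Hölder constant, and are non-zero on pairwise disjoint sets. So $m=\sum_km_k$ has $\alpha$-Hölder derivative. Each digit occurs twice at each level. Hence every number
$$\sum_{k\ge1}i_kl_k^{1+\alpha},\qquad i_k\in\{0,\dots,k\},$$
is taken uncountably often.

Two such numbers that differ in one of the first $k$ digits are at least $\frac12l_k^{1+\alpha}$ apart. Choosing the digits independently and uniformly, we get a probability measure that gives mass at most $1/(k+1)!$ to each set of smaller diameter. Since $\log(1/l_{k+1})\sim\log\,(k+1)!$, the mass distribution principle yields $\dim A\ge\frac1{1+\alpha}$. Finally, multiply $m$ by a small positive constant to get $|m'|\le\frac12$.

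**REMARK 3.** – For merely Lipschitzian $J$, uniqueness can fail for uncountably many radii at a set of centres of the second category. In Remark 1, take $m$ Lipschitzian and monotone on no subinterval of $[2,3]$. We use a classical argument.

For each compact interval $I\subset[2,3]$, the values taken exactly once on $I$ form a nowhere dense set. Indeed, if they were dense in an interval, $m$ would be monotone between the preimages of two of them. Letting $I$ run through the intervals with rational endpoints, we see that $m^{-1}(a)$ is a non-empty perfect subset of $[2,3]$ for a residual set of $a\in m([2,3])$. The assertion follows. Note that the slopes of $j$ near the maxima concerned are at least $\frac23$ in absolute value.

## 3. An application

Let $\Omega\subset\mathbf R^d$ be a non-empty bounded open set, and let $X=W^{1,2}_0(\Omega)$, with norm $\|u\|=\|\nabla u\|_{L^2(\Omega)}$. Let $f:\mathbf R\to\mathbf R$ be continuous and satisfy
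$$|f(\xi)|\le C(1+|\xi|^{q-1})$$
for some $q\ge2$, with $q<\frac{2d}{d-2}$ if $d\ge3$. Put
$$J(u)=\int_\Omega\Big(\int_0^{u(x)}f(\xi)\,d\xi\Big)dx .$$
It is classical that $J$ is $C^1$ and sequentially weakly continuous, and that $J'$ takes weakly convergent sequences to strongly convergent ones.

Theorem 2 of [7] treats a Lipschitzian $f$, the centre $0$, and radii below a threshold. For generic centres, we can treat a continuous $f$ and all radii.

**THEOREM 2.** – *Let $f$ be as above, with $f(0)\neq0$. Then there is a set $E\subset X$, of the first category and null for every non-degenerate Gaussian measure, such that the following holds for each $w\in X\setminus E$.*

*The function $\gamma(r)=\sup_{S(w,r)}J$ has positive one-sided derivatives in $]0,+\infty[$. There are a left-continuous map $\varphi_-$ and a right-continuous map $\varphi_+$ from $]0,+\infty[$ into $X$, which coincide and are continuous at all points outside a countable set, such that for every $r>0$:*

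*(a) the set of global maxima of $J_{|S(w,r)}$ is $\{\varphi_-(r),\varphi_+(r)\}$;*

*(b) $\varphi_\pm(r)$ is a weak solution of*
$$\begin{cases}-\Delta(u-w)=\dfrac{r}{\gamma'_\pm(r)}\,f(u)&\text{in }\Omega\\[4pt] u_{|\partial\Omega}=0 .\end{cases}$$

PROOF. Bounded sequences in $X$ have weakly convergent subsequences. Hence $J'$ is uniformly continuous on bounded sets and maps them into relatively compact sets, and $K$ is the set of critical values of $J$.

Suppose that $J'(u)=0$. Then $f(u)=0$ almost everywhere. Since $f(0)\ne0$, there is $a>0$ with $|u|\ge a$ almost everywhere. So the constant $a=\min\{|u|,a\}$ belongs to $X$, which contradicts the Poincaré inequality. Thus $K=\emptyset$.

Let $E$ be given by Theorem 1, and let $w\notin E$. Since $X$ is infinite-dimensional, each point of $B(w,r)$ is the weak limit of a sequence in $S(w,r)$. So $\gamma(r)=\sup_{B(w,r)}J$, and $\gamma$ is non-decreasing. By (ii), $\gamma'_\pm(r)\ne0$, and hence $\gamma'_\pm(r)>0$. Let $\varphi_\pm(r)$ be the maximum associated with $\gamma'_\pm(r)$. The conclusion now follows from (ii), (iii) and (iv). △

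## References

[1] E. ASPLUND, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc., **144** (1969), 235–240.

[2] P. BERNARD and G. CONTRERAS, *A generic property of families of Lagrangian systems*, Ann. of Math., **167** (2008), 1099–1108.

[3] J. M. BORWEIN and D. PREISS, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., **303** (1987), 517–527.

[4] G. EWALD, D. G. LARMAN and C. A. ROGERS, *The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, **17** (1970), 1–20.

[5] D. PAVLICA, *Morse–Sard theorem for delta-convex curves*, Math. Bohem., **133** (2008), 337–340.

[6] D. PAVLICA and L. ZAJÍČEK, *On the directions of segments and $r$-dimensional balls on a convex surface*, J. Convex Anal., **14** (2007), 149–167.

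[7] B. RICCERI, *Uniqueness properties of functionals with Lipschitzian derivative*, Port. Math. (N.S.), **63** (2006), 393–400.

[8] B. RICCERI, *The problem of minimizing locally a $C^2$ functional around non-critical points is well-posed*, Proc. Amer. Math. Soc., **135** (2007), 2187–2191.

[9] B. RICCERI, *Well-posedness of constrained minimization problems via saddle-points*, J. Global Optim., **40** (2008), 389–397.

[10] M. SCHECHTER and K. TINTAREV, *Spherical maxima in Hilbert space and semilinear elliptic eigenvalue problems*, Differential Integral Equations, **3** (1990), 889–899.

[11] S. B. STECHKIN, *Approximation properties of sets in normed linear spaces* (Russian), Rev. Math. Pures Appl., **8** (1963), 5–18.

[12] L. ZAJÍČEK, *Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space*, Czechoslovak Math. J., **33** (1983), 292–308.
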